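# The Exact Statistical Cost of Negative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies softmax models whose label set is too large to score in full, so that each observed label is compared with only a few negatives. We determine how much statistical efficiency must be lost by any algorithm that accesses the scores through queries. Suppose that the true label probabilities are at most $\Lambda$ times those of a known proposal. With at most $K$ negatives per example, the minimax efficiency relative to full maximum likelihood is exactly
$$1-\frac{\Lambda}{K+1}\Big\{1-\Big(1-\frac1\Lambda\Big)^{K+1}\Big\},$$
and ordinary sampled softmax attains it. If the budget of $K$ negatives need only hold on average, sampled softmax is suboptimal for every $K\ge2$. Given a known envelope for the scores, the minimax efficiency is then the piecewise linear interpolation of $k/(k+1)$ at $K/\Lambda$, and a sequential sampler attains it. The gain over sampled softmax is at most a factor $e/2$, and this constant is sharp.

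## 1 Introduction

A softmax model assigns a score to each pair of an input and a label, and normalizes the exponentiated scores over all labels. In language modeling, retrieval and recommendation there can be millions of labels. The usual remedy is negative sampling: keep the observed label, called the positive, and score only $K$ others, called the negatives. How much information survives for a given $K$? Is the loss caused by the objective function in common use, or must every method suffer it? Can one do better by mining hard negatives, or by spending more evaluations on some examples than on others? We answer these questions for parameter estimation, with exact constants.

Many objectives have been proposed, including importance sampling (Bengio and Senécal, 2008), noise-contrastive estimation or NCE (Gutmann and Hyvärinen, 2012), and the loss of Mikolov et al. (2013). The one we call sampled softmax goes back to McFadden (1978), and is also known as ranking NCE or InfoNCE (Jozefowicz et al., 2016; van den Oord et al., 2018). A second line of work seeks more informative negatives (Blanc and Rendle, 2018; Bamler and Mandt, 2020; Zhang and Stratos, 2021).

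The closest work is that of Ma and Collins (2018), who asked what negative sampling costs in statistical efficiency. They proved that, for sufficiently large $K$, the asymptotic covariance of sampled softmax is within $O(K^{-1/2})$ of the Cramér–Rao bound. This leaves open the cost at a given $K$, and whether another method could avoid it. For unconditional NCE, Uehara et al. (2018) optimized the loss within a Bregman family, and Chehab et al. (2022) optimized the noise distribution in limiting regimes.

Related results exist in other fields. In epidemiology, $K$ matched controls per case are known to give efficiency $K/(K+1)$ under the null hypothesis (Ury, 1975; Goldstein and Langholz, 1992). A bound of Andrieu et al. (2018) for iterated importance resampling, translated to our setting, shows that sampled softmax has efficiency at least $K/(K+2\Lambda-1)$. Here $\Lambda$ bounds the ratio of the true label distribution to the proposal. Each of these results fixes an estimator, a family of estimators, or a sampling design. To our knowledge, the optimum over all algorithms was not known. Our findings are the following.

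- With at most $K$ negatives per example, sampled softmax is exactly minimax optimal for every $K$ and $\Lambda>1$. The competitors may use any loss, any adaptive choice of negatives, and unlimited computation.
- For exchangeable, finitely valued score tables of full support, it is also optimal instance by instance.
- With $K$ negatives per example on average and a known envelope for the scores, it is optimal to sample until a prescribed number of hard negatives has been found. With or without an envelope, reallocating the budget improves the minimax efficiency by at most a factor $e/2$.

Section 2 defines the model and analyzes sampled softmax. Section 3 treats per-example budgets and Section 4 treats average budgets. Section 5 tabulates the constants, and Section 6 discusses the scope of the results. The proofs are in the appendix.

## 2 Model setup and assumptions

Let $q$ be a known, positive proposal distribution on the labels $\{1,\dots,C\}$. We identify an input $x$ with its table of entries $(b(j),\phi(j))$, $j=1,\dots,C$. Here $b(j)\in[-\infty,\infty)$ is the fixed part of the score and $\phi(j)\in\mathbb R^d$ is a feature vector. The examples $(x_i,y_i)$, $i=1,\dots,n$, are i.i.d. with
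$$
\Pr(y=j\mid x)=p_\theta(j)=\frac{q(j)w_\theta(j)}{Z_\theta},\qquad w_\theta(j)=e^{b(j)+\theta^\top\phi(j)},\qquad Z_\theta=\sum_jq(j)w_\theta(j)>0. \tag{1}
$$
The dependence on $x$ is suppressed. Factoring out $q$ loses no generality, because $b$ absorbs the usual correction $-\log q$. An *instance* consists of $C$, $q$, $\theta$ and the law of $x$, and the last two are unknown. The dimension $d$ is fixed. The Fisher information in one fully scored example is
$$
\mathcal I=\mathbb E\{\operatorname{Cov}_{p_\theta}(\phi)\}.
$$

An *algorithm* is given each $y_i$ and the entry of table $i$ at $y_i$. It may then query any pair $(i,j)$ and receive $(b_i(j),\phi_i(j))$. Queries may be randomized and may depend on everything seen so far, in all examples. The algorithm has

- *per-example budget* $K$ if it makes at most $K$ queries in each table;
- *average budget* $K$ on a class of instances if its expected total number of queries is at most $nK$ on every instance of the class.

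Answers may be stored and reused. Thus the definition covers every loss function, label-dependent and in-batch negatives, mining among scored candidates, control variates, and multiple passes over the data.

Write $R=\max_j\|\phi(j)\|$, and let $\succeq$ denote the Loewner order. For $\Lambda>1$ and $B>0$, let $\mathcal P(\Lambda,B)$ contain all instances, with any $C$ and $q$, that satisfy the regularity conditions
$$
\|\theta\|\le1,\qquad \mathbb E e^{R^2/B}\le2,\qquad \mathcal I\succeq B^{-1}I_d, \tag{2}
$$
and the coverage condition
$$
p_\theta(j)\le\Lambda q(j)\quad\text{for all }j,\text{ almost surely.} \tag{3}
$$
Let $\mathcal P^\circ(\Lambda,B)$ be the subclass in which (3) is strengthened to
$$
\max_jw_\theta(j)\le1\quad\text{and}\quad Z_\theta\ge1/\Lambda,\quad\text{almost surely.} \tag{4}
$$
Condition (4) says that the scores have a known upper bound, or envelope, normalized to zero. We measure the error of an estimator by
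$$
r_n(\hat\theta,P)=\frac nd\,\mathbb E_P\{(\hat\theta-\theta)^\top\mathcal I(\hat\theta-\theta)\}.
$$
To second order, the quadratic form is twice the excess log loss. The full maximum likelihood estimator (MLE) has $r_n\to1$, so we call the reciprocal of the limiting risk the *efficiency*. All likelihoods below are maximized over the ball of radius 2.

### 2.1 How much information do $K$ negatives retain

For example $i$, put $j_{i0}=y_i$ and draw $j_{i1},\dots,j_{iK}$ independently from $q$, keeping repetitions. The sampled softmax estimator $\hat\theta_K$ maximizes
$$
\sum_{i=1}^n\log\frac{w_{\theta,i}(j_{i0})}{\sum_{l=0}^Kw_{\theta,i}(j_{il})}. \tag{5}
$$
Let $J_K$ be the expected negative Hessian of one summand at the true parameter. Define
$$
\eta(K,\Lambda)=1-\frac{\Lambda}{K+1}\Big\{1-\Big(1-\frac1\Lambda\Big)^{K+1}\Big\}
=\mathbb E\Big(\frac{N}{N+1}\Big),\qquad N\sim\operatorname{Bin}(K,1/\Lambda). \tag{6}
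$$
The two expressions agree because $\mathbb E\{1/(N+1)\}=\int_0^1(1-t/\Lambda)^K\,dt$.

**Theorem 1.** *Let $K\ge1$ be an integer. Every instance in $\mathcal P(\Lambda,B)$ satisfies*
$$
J_K\succeq\eta(K,\Lambda)\,\mathcal I. \tag{7}
$$
*Uniformly over this class, $n\mathbb E\{(\hat\theta_K-\theta)(\hat\theta_K-\theta)^\top\}=J_K^{-1}+O(n^{-1/4})$. Consequently,*
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\Lambda,B)}r_n(\hat\theta_K,P)\le\frac1{\eta(K,\Lambda)}.
$$

**Remark 1.** The fraction of information lost is at most $\Lambda/(K+1)$, in every direction and for every number of labels. This improves the rate $K^{-1/2}$ of Ma and Collins (2018) to $K^{-1}$. Inequality (7) is proved separately for each input. It therefore also holds for input-dependent proposals, and for smooth nonlinear scores with $\phi$ replaced by the gradient of the score.

## 3 Optimality of sampled softmax

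Theorem 1 describes one estimator. This section shows that no other use of the same number of queries is better.

### 3.1 Minimax optimality

**Theorem 2.** *Let $K\ge1$ be an integer, $\Lambda>1$ and $\varepsilon>0$. There is a $B$ such that every sequence of algorithms with per-example budget $K$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P^\circ(\Lambda,B)}r_n(\hat\theta,P)\ge\frac1{\eta(K,\Lambda)}-\varepsilon.
$$

**Remark 2.** The classes increase with $B$. Theorems 1 and 2 therefore show that, as $B\to\infty$, the asymptotic minimax efficiency is exactly $\eta(K,\Lambda)$, over both $\mathcal P$ and $\mathcal P^\circ$. Sampled softmax attains it without knowing $\Lambda$. Letting $\Lambda\downarrow1$ shows that even an almost perfect proposal leaves a variance inflation of $1+1/K$.

**Remark 3.** Theorem 2 is compatible with the gains from score-dependent noise found by Chehab et al. (2022). In a conditional model, designing such noise requires looking at the features of the labels for each input, and those evaluations count as queries here.

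### 3.2 Optimality at individual instances

A minimax bound could be driven by a few unusual instances. The next result shows that the optimality of sampled softmax is more widespread. In it, the $K\le C-1$ negatives in (5) are drawn uniformly without replacement from the labels other than $y$.

**Theorem 3.** *Let $\mathcal Z\subset\mathbb R\times\mathbb R^d$ be finite. Consider an instance with uniform $q$ and parameter $\theta_0$, $\|\theta_0\|<1$, whose table is exchangeable and takes every value in $\mathcal Z^C$ with positive probability. Suppose that the information $J$ of sampled softmax without replacement is nonsingular.*

*Then there is a smooth family of instances $P_\theta$ through the given one such that, for every $v\in\mathbb R^d$ and every sequence of algorithms with per-example budget $K$,*
$$
\lim_{h\to\infty}\ \liminf_{n\to\infty}\ \sup_{\|\theta-\theta_0\|\le h/\sqrt n}n\,\mathbb E_{P_\theta}\big[\{v^\top(\hat\theta-\theta)\}^2\big]\ge v^\top J^{-1}v.
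$$
*Sampled softmax without replacement attains equality.*

**Remark 4.** Along the family that we construct, (5) is, up to a constant, the full log-likelihood of everything an algorithm can see. The argument follows the tradition of efficiency results for conditional likelihoods under a fixed design (Lindsay, 1983; Goldstein and Zhang, 2009).

## 4 Efficiency gain due to sequential sampling

Formula (6) has a simple reading. In the worst case, only a fraction $1/\Lambda$ of the negatives are hard enough to be informative, and an example with $N$ hard negatives has efficiency $N/(N+1)$. This function is concave, so fluctuations in $N$ are wasteful. An average budget allows them to be removed.

Let $g:[0,\infty)\to[0,1)$ be the function that equals $k/(k+1)$ at each integer $k\ge0$ and is linear between consecutive integers. It is increasing and concave.

### 4.1 A limit for all algorithms

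**Theorem 4.** *Let $K>0$ be real, $\Lambda>1$ and $\varepsilon>0$. There is a $B$ such that every sequence of algorithms with average budget $K$ on $\mathcal P^\circ(\Lambda,B)$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P^\circ(\Lambda,B)}r_n(\hat\theta,P)\ge\frac1{g(K/\Lambda)}-\varepsilon.
$$

### 4.2 An estimator that attains the limit

We combine two known devices. One is acceptance sampling from a pilot fit with an offset correction, as in local case-control sampling (Fithian and Hastie, 2014). The other is to keep drawing until a hard negative appears, as in Weston et al. (2011). Put $u_n=(1-1/\log n)K/\Lambda$, and define $\hat\theta_{\rm seq}$ as follows.

1. Compute a pilot $\tilde\theta$ from the first $m=\lceil n^{2/3}\rceil$ examples by sampled softmax with one negative.
2. For each remaining example, independently draw $k_i\in\{\lfloor u_n\rfloor,\lfloor u_n\rfloor+1\}$ with mean $u_n$.
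3. Query labels drawn from $q$, accepting $j$ with probability $\alpha_i(j)=\min\{1,w_{\tilde\theta,i}(j)\}$, until $k_i$ labels $j_{i1},\dots,j_{ik_i}$ have been accepted.
4. With $j_{i0}=y_i$, maximize
$$
\sum_{i>m}\log\frac{w_{\theta,i}(j_{i0})/\alpha_i(j_{i0})}{\sum_{l=0}^{k_i}w_{\theta,i}(j_{il})/\alpha_i(j_{il})}. \tag{8}
$$

Rejected labels and the pilot's negatives are charged to the budget.

**Theorem 5.** *Let $K>0$, $\Lambda>1$ and $B>0$. For all large $n$, the estimator $\hat\theta_{\rm seq}$ has average budget $K$ on $\mathcal P^\circ(\Lambda,B)$, and*
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P^\circ(\Lambda,B)}r_n(\hat\theta_{\rm seq},P)\le\frac1{g(K/\Lambda)}.
$$

**Remark 5.** Theorems 4 and 5 give the exact exchange rate between examples and score evaluations. Let $Q=nK$ be the total budget. When $K/\Lambda$ is a positive integer, the minimax squared error in the Fisher metric is asymptotically
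$$\frac dn+\frac{\Lambda d}{Q}.$$
When $K\le\Lambda$, it is $2\Lambda d/Q$, so additional examples have no value unless the budget grows too.

The following proposition compares the two kinds of budget.

**Proposition 1.** *For all integers $K\ge1$ and all $\Lambda>1$,*
$$
\eta(K,\Lambda)\le g(K/\Lambda)\le\frac e2\,\eta(K,\Lambda).
$$
*The first inequality is strict for $K\ge2$. The constant $e/2$ is approached as $K=\Lambda\to\infty$.*

**Remark 6.** Theorem 4 also applies to the larger class $\mathcal P$. Hence, with or without an envelope, sampled softmax achieves at least $2/e\approx74\%$ of the minimax efficiency available to any algorithm with the same expected cost.

## 5 Numerical illustration

Table 1 evaluates the formulas at $\Lambda=10$; no simulation is involved. Sequential sampling helps most when $K$ is near $\Lambda$. At $K=\Lambda$, a fixed set of negatives contains no hard negative for about a third of the examples in the worst case.

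**Table 1.** Worst-case variance relative to the full MLE, for $\Lambda=10$.

| $K$ | 1 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| Upper bound implied by Andrieu et al. (2018) | 20.00 | 4.80 | 2.90 | 1.95 | 1.38 | 1.19 |
| Per-example optimum, $1/\eta(K,\Lambda)$ | 20.00 | 4.56 | 2.66 | 1.74 | 1.24 | 1.11 |
| Average-budget optimum, $1/g(K/\Lambda)$ | 20.00 | 4.00 | 2.00 | 1.50 | 1.20 | 1.10 |

## 6 Discussion and further research

We have determined the minimax efficiency of negative sampling over all query algorithms. At a fixed number of negatives per example, a better loss function cannot improve the worst case. Improvement must come from a better proposal, from more score evaluations, or, by a bounded factor, from reallocating them.

The results concern correctly specified models of fixed dimension, and the worst case is taken over label sets of all sizes. The lower bounds treat the scorer as a black box. They do not exclude gains from known structure, such as inputs that repeat or low-dimensional label embeddings that permit fast summation. For an average budget without an envelope, we have located the minimax efficiency only between $\eta(K,\Lambda)$ and $g(K/\Lambda)$. Its exact value remains open.

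## Appendix

We use the following form of the van Trees inequality (Gill and Levit, 1995). Suppose that a family of densities indexed by $t\in[-h,h]$ is absolutely continuous in $t$, has a centered score, and has Fisher information at most $F$. Then every estimator $\hat t$ satisfies
$$
\int_{-h}^h\mathbb E_t\{(\hat t-t)^2\}\,\frac1h\cos^2\Big(\frac{\pi t}{2h}\Big)dt\ge\frac1{F+\pi^2/h^2}. \tag{A.1}
$$
We also need a uniform version of the standard expansion of the MLE.

**Lemma A.1.** *Consider $n$ i.i.d. copies of $(\Psi,L,R)$. Here $\Psi$ is a finite list of pairs $(o_l,\phi_l)$, possibly of random length, and*
$$\Pr(L=l\mid\Psi)\propto e^{o_l+\theta^\top\phi_l}.$$
*Assume $\|\theta\|\le1$, $\max_l\|\phi_l\|\le R$, $\mathbb Ee^{R^2/B}\le2$, and $H=\mathbb E\{\operatorname{Cov}(\phi_L\mid\Psi)\}\succeq\lambda I_d$ with $\lambda>0$. For a constant $c=c(d,B,\lambda)$, the MLE over the ball of radius 2 satisfies*
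$$
\Pr(\|\hat\theta-\theta\|>cn^{-1/4})\le cn^{-2},\qquad
\big\|n\mathbb E\{(\hat\theta-\theta)(\hat\theta-\theta)^\top\}-H^{-1}\big\|\le cn^{-1/4}.
$$

*Proof.* It suffices to consider large $n$. Let $U$ be the gradient of the average log-likelihood at $\theta$, and let $H_n(\cdot)$ be its negative Hessian. Then $\mathbb EU=0$ and $n\mathbb E(UU^\top)=\mathbb EH_n(\theta)=H$. The first three derivatives of one summand are bounded in norm by $2R$, $R^2$ and $8R^3$.

By the Marcinkiewicz–Zygmund inequality, the quantities $U$, $H_n(\theta)-H$ and $n^{-1}\sum_iR_i^3-\mathbb ER^3$ have eighth moments $O(n^{-4})$. So the event $E$ that all three have norm at most $n^{-1/4}$ has probability $1-O(n^{-2})$.

On $E$, we have $H_n(\theta')=H+O(n^{-1/4})\succeq\lambda I_d/2$ throughout the ball of radius $r=5n^{-1/4}/\lambda$ around $\theta$. On the boundary of this ball, the average log-likelihood minus its value at $\theta$ is at most $rn^{-1/4}-\lambda r^2/4<0$. By concavity, $\hat\theta$ is a stationary point inside the ball. This proves the first claim and gives $U=\{H+O(n^{-1/4})\}(\hat\theta-\theta)$.

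Thus $\Delta=\hat\theta-\theta-H^{-1}U$ has norm $O(n^{-1/4})\|U\|$ on $E$. Off $E$, its norm is at most $3+\|U\|/\lambda$. Using $\mathbb E\|U\|^4=O(n^{-2})$, we obtain $n\mathbb E\|\Delta\|^2=O(n^{-1/2})$. The second claim follows from the Cauchy–Schwarz inequality. ∎

### A.1 Proof of Theorem 1

We first prove the information inequality for one input.

**Lemma A.2.** *Let $p$ and $q$ be distributions on a finite set with $p\le\lambda q$, and let $k\ge0$ be an integer. Draw $j_0\sim p$ and $j_1,\dots,j_k\sim q$ independently. Let $s$ be the distribution on these $k+1$ draws with weights $s_l\propto p(j_l)/q(j_l)$. For every vector-valued function $\phi$,*
$$
\mathbb E\{\operatorname{Cov}_s(\phi)\}\succeq\eta(k,\lambda)\operatorname{Cov}_p(\phi).
$$

*Proof.* Fix $v$, and put $t_l=v^\top\phi(j_l)$ and $a_l=p(j_l)/\{\lambda q(j_l)\}\in[0,1]$. Let $\mathbb E_q$ denote expectation when all $k+1$ labels are drawn from $q$. A change of measure, followed by symmetrization, gives
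$$
\mathbb E\{\operatorname{Var}_s(t)\}
=\frac{\lambda}{k+1}\,\mathbb E_q\Big\{\Big(\sum_la_l\Big)\operatorname{Var}_s(t)\Big\}
=\frac{\lambda}{k+1}\,\mathbb E_q\Big\{\min_{c\in\mathbb R}\sum_la_l(t_l-c)^2\Big\}, \tag{A.2}
$$
where the integrands are zero if all $a_l$ vanish.

Given the labels, let $\delta_l\sim\operatorname{Bernoulli}(a_l)$ be independent. A minimum of expectations is at least the expectation of the minimum, so
$$
\min_c\sum_la_l(t_l-c)^2\ge\mathbb E_\delta\Big\{\min_c\sum_l\delta_l(t_l-c)^2\Big\}.
$$
Under $\mathbb E_q$, the count $S=\sum_l\delta_l$ is $\operatorname{Bin}(k+1,1/\lambda)$. Given the $\delta_l$, the labels with $\delta_l=1$ are i.i.d. from $p$. The expected sum of squares about their mean is therefore $(S-1)_+\operatorname{Var}_p(v^\top\phi)$. Finally,
$$
\frac{\lambda}{k+1}\,\mathbb E(S-1)_+=\frac{\lambda}{k+1}\Big\{\frac{k+1}{\lambda}-1+\Big(1-\frac1\lambda\Big)^{k+1}\Big\}=\eta(k,\lambda).
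$$
Substitution into (A.2) proves the lemma. ∎

Given $x$, the labels $(j_0,\dots,j_K)$ in (5) have density $w_\theta(j_0)/Z_\theta$ with respect to $q^{\otimes(K+1)}$. Permute them uniformly at random. Given the permuted list, the positive then occupies each position with probability proportional to the weight $w_\theta$ at that position. Hence (5) is a likelihood of the form in Lemma A.1, with $H=J_K=\mathbb E\{\operatorname{Cov}_s(\phi)\}$.

Applying Lemma A.2 given $x$ and averaging proves (7). In particular, $J_K\succeq\eta(K,\Lambda)B^{-1}I_d$, so Lemma A.1 applies uniformly. Since $\|\mathcal I\|\le\mathbb ER^2$ is uniformly bounded,
$$
r_n(\hat\theta_K,P)=d^{-1}\operatorname{tr}(\mathcal IJ_K^{-1})+O(n^{-1/4})\le1/\eta(K,\Lambda)+O(n^{-1/4}).\qquad∎
$$

### A.2 Proof of Theorem 2

The first three steps do not use the budget, and we reuse them for Theorem 4.

*Step 1: the instances.* Fix a rational $\rho\in(1/\Lambda,1)$, integers $2\le M<C$ with $M/C=\rho$, and $\tau>0$. Choose $\beta>0$ with $\rho e^{-2\beta}\ge1/\Lambda$. Let $q$ be uniform, and define a law $G_\theta$ for one example as follows.

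Draw a uniform $M$-subset $A$ of the labels, whose members we call active, and draw $y$ uniformly from $A$. Independently draw $a\sim\mathcal N(0,\tau^2I_d)$ and $\xi_1,\dots,\xi_C\sim\mathcal N(0,I_d)$. Set
$$
(b(j),\phi(j))=\begin{cases}(-\beta,\ a+\xi_j+\theta\,1\{j=y\}),&j\in A,\\(-\infty,\ 0),&j\notin A.\end{cases}
$$
By Bayes' rule, given $a$ and the table, the probability that $y=j\in A$ is proportional to $\exp[\theta^\top\{\phi(j)-a\}-\|\theta\|^2/2]$. The vector $a$ cancels on normalization, so $G_\theta$ satisfies (1).

Let $\Theta_n=[-n^{-1/4},n^{-1/4}]^d$. For $\theta\in\Theta_n$, let $P_\theta$ be $G_\theta$ conditioned on $\{R\le n^{1/8}\}$. This event depends only on the table, so $P_\theta$ also satisfies (1). For large $n$, the following hold uniformly over $\Theta_n$.

- Under $P_\theta$, $|\theta^\top\phi(j)|\le\sqrt d\,n^{-1/8}\le\beta$. Hence $e^{-2\beta}\le w_\theta\le1$ on $A$, which gives (4).
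- We have $\|\theta\|\le1$ and $R\le1+\|a\|+\max_j\|\xi_j\|$. So $\mathbb Ee^{R^2/B}\le2$ under $G_\theta$ for some $B\ge3$ independent of $n$. Conditioning on $\{R\le n^{1/8}\}$ can only decrease this expectation.
- By dominated convergence, the information $\mathcal I$ of $P_\theta$ tends to the expected empirical covariance of $M$ standard normal vectors, which is $(1-1/M)I_d$.

Thus $P_\theta\in\mathcal P^\circ(\Lambda,B)$ for large $n$. By Markov's inequality, the total variation distance between $P_\theta^{\otimes n}$ and $G_\theta^{\otimes n}$ is at most $\epsilon_n=2n\exp(-n^{1/4}/B)$.

*Step 2: the information in a transcript.* Run the algorithm under $G_\theta^{\otimes n}$. We may assume that it never asks for an entry it already knows. Include its random seed in the transcript, so that each query is a function of the past. The likelihood is then a product of boundedly many conditional densities of answers, which we now list.

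The label $y_i$ is uniform and carries no information about $\theta$. Its feature vector is $\mathcal N(\theta,(1+\tau^2)I_d)$, which has information at most $\tau^{-2}I_d$.

Suppose that $t$ queries have been made in table $i$, and that $k$ of them returned active labels $j_1,\dots,j_k$. The next label queried in this table is active with conditional probability
$$
\frac{M-1-k}{C-1-t}, \tag{A.3}
$$
which does not involve $\theta$. An inactive label reveals nothing more. For an active label, note that $\phi_i(y_i)-\theta,\phi_i(j_1),\dots,\phi_i(j_k)$ are $k+1$ observations of $a_i$ with standard normal noise. The new feature vector therefore has conditional law
$$
\mathcal N\Big(c_k\Big\{\phi_i(y_i)-\theta+\sum_{l=1}^k\phi_i(j_l)\Big\},\ (1+c_k)I_d\Big),\qquad c_k=\frac1{k+1+\tau^{-2}}.
$$
Its conditional Fisher information is
$$
\frac{c_k^2}{1+c_k}I_d\preceq\frac1{(k+1)(k+2)}I_d=\{g(k+1)-g(k)\}I_d. \tag{A.4}
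$$

The conditional scores are martingale differences. So the information in the transcript is the expected sum of the conditional informations. Let $N_i$ be the number of active labels found by queries in table $i$. Summing (A.4) bounds this information by
$$
\Big\{n\tau^{-2}+\sum_{i=1}^n\mathbb E_{G_\theta}\,g(N_i)\Big\}I_d. \tag{A.5}
$$

*Step 3: from information to risk.* Suppose that
$$
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_n}\frac1n\sum_i\mathbb E_{G_\theta}\,g(N_i)\le\Gamma. \tag{A.6}
$$
Let $\bar\theta$ be the Euclidean projection of $\hat\theta$ onto $\Theta_n$. Give the coordinates of $\theta$ independent priors as in (A.1), with $h=n^{-1/4}$. The transcript density depends on $\theta$ only through the Gaussian factors of Step 2, so (A.1) applies to each coordinate with the others fixed. Summing over coordinates yields
$$
\sup_{\theta\in\Theta_n}\mathbb E_{G_\theta}\|\bar\theta-\theta\|^2\ge\frac d{n\{\tau^{-2}+\Gamma+o(1)\}+\pi^2\sqrt n}.
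$$
The loss here is at most $4d$. Replacing $G_\theta$ by $P_\theta$ therefore changes its expectation by at most $4d\epsilon_n=o(1/n)$. Also $\|\hat\theta-\theta\|\ge\|\bar\theta-\theta\|$, and $\mathcal I\to(1-1/M)I_d$. Hence
$$
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_n}r_n(\hat\theta,P_\theta)\ge\frac{1-1/M}{\tau^{-2}+\Gamma}. \tag{A.7}
$$

*Step 4: the budget.* Take $C$ large enough that $C-K>M$, and put $\rho'=M/(C-K)$. By (A.3), each of the at most $K$ queries in a table is active with conditional probability at most $\rho'$. Coupling these queries with independent uniform variables shows that $N_i$ is stochastically dominated by $\operatorname{Bin}(K,\rho')$. Since $g$ is increasing, (6) shows that (A.6) holds with $\Gamma=\eta(K,1/\rho')$.

Now let $C\to\infty$ with $M=\rho C$, let $\tau\to\infty$, and let $\rho\downarrow1/\Lambda$. The right side of (A.7) tends to $1/\eta(K,\Lambda)$. Fixing parameters for which it is within $\varepsilon$ of this limit also fixes $B$. ∎

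### A.3 Proof of Theorem 3

For $z=(b,\phi)\in\mathcal Z$, write $w_\theta(z)=e^{b+\theta^\top\phi}$. Let $\Pi$ be the mass function of the table. The given instance has
$$
\Pr\{x=(z_1,\dots,z_C),\,y=j\}=C^{-1}w_{\theta_0}(z_j)\,\nu_0(z_1,\dots,z_C), \tag{A.8}
$$
where $\nu_0=C\,\Pi/\sum_lw_{\theta_0}(z_l)$ is positive and symmetric. Conversely, let $\nu$ be any positive symmetric function with $\sum_zw_\theta(z_1)\nu(z)=1$. Then (A.8), with $(\theta,\nu)$ in place of $(\theta_0,\nu_0)$, defines an instance with parameter $\theta$.

Let $T$ be the linear map that sums out $C-K-1$ arguments. In such an instance $y$ is uniform. Given $y$, the entry $z_0$ at $y$ and the entries at any $K$ other labels have mass function
$$
w_\theta(z_0)\,(T\nu)(z_0,\dots,z_K). \tag{A.9}
$$

We claim that $T$ maps the symmetric functions on $\mathcal Z^C$ onto those on $\mathcal Z^{K+1}$. For a probability vector $\mu$ on $\mathcal Z$, we have $T\mu^{\otimes C}=\mu^{\otimes(K+1)}$. It suffices to show that these products span the symmetric functions, which is the signed form of de Finetti's theorem (Kerns and Székely, 2006). Indeed, a symmetric function orthogonal to all of them defines a homogeneous polynomial in $\mu$ that vanishes on the simplex. The polynomial then vanishes on the positive orthant, so the function is zero.

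Let $T^+$ be a linear right inverse of $T$ between these spaces. Put $W_\theta=\sum_{l=0}^Kw_\theta(z_l)$ and
$$
f_\theta=\frac{W_{\theta_0}}{W_\theta}\,T\nu_0,\qquad \nu_\theta=\nu_0+T^+(f_\theta-f_{\theta_0}).
$$
Then $\nu_\theta$ is symmetric, smooth in $\theta$, and positive near $\theta_0$. Also $T\nu_\theta=f_\theta$. By symmetry,
$$
\sum_zw_\theta(z_0)f_\theta(z)=\frac1{K+1}\sum_zW_\theta(z)f_\theta(z),
$$
and the right side does not depend on $\theta$, so it equals 1. Thus $(\theta,\nu_\theta)$ defines an instance $P_\theta$. For this instance, (A.9) becomes
$$
\frac{w_\theta(z_0)}{W_\theta(z)}\times W_{\theta_0}(z)\,(T\nu_0)(z). \tag{A.10}
$$
The second factor is free of $\theta$. Hence the Fisher information of (A.10) is the information of sampled softmax. It is continuous in $\theta$ and equals $J$ at $\theta_0$.

Any algorithm with per-example budget $K$ can be simulated from $n$ i.i.d. draws from (A.10). Generate $y_i$ uniformly, supply $z_{i0}$ as its entry, and answer the $l$th new query in table $i$ by $z_{il}$. Given $y_i$, the other entries are exchangeable, so the transcript has the correct law.

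For $v\ne0$, restrict to the line $\theta=\theta_0+t\zeta$, where $\zeta=J^{-1}v/(v^\top J^{-1}v)$. On this line $v^\top(\theta-\theta_0)=t$ and $\zeta^\top J\zeta=1/(v^\top J^{-1}v)$. Apply (A.1) on $|t|\le h/(\|\zeta\|\sqrt n)$. The limit inferior in the theorem is then at least
$$
\big\{(v^\top J^{-1}v)^{-1}+\pi^2\|\zeta\|^2/h^2\big\}^{-1}.
$$
Letting $h\to\infty$ gives the bound. For sampled softmax, (A.9) and the symmetry of $T\nu$ verify the hypothesis of Lemma A.1, uniformly near $\theta_0$. That lemma gives equality. ∎

### A.4 Proof of Theorem 4

Use Steps 1–3 of Section A.2, and let $Q_i\le C-1$ be the number of queries in table $i$. The budget holds under $P_\theta$. Hence
$$\frac1n\sum_i\mathbb E_{G_\theta}Q_i\le K+C\epsilon_n=K+o(1).$$

Fix an integer $t_0\ge1$, take $C>t_0$, and put $\rho'=M/(C-t_0)$. Let $N_i'$ count the active labels among the first $t_0$ queries in table $i$. Each query is decided before its answer is seen, so (A.3) gives $\mathbb E_{G_\theta}N_i'\le\rho'\,\mathbb E_{G_\theta}Q_i$. Moreover,
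$$g(N_i)\le g(N_i')+1\{Q_i>t_0\}.$$
By the inequalities of Jensen and Markov, (A.6) holds with
$$
\Gamma=g(\rho'K)+K/t_0.
$$
In (A.7), let $C\to\infty$ with $M=\rho C$, then $t_0,\tau\to\infty$, and finally $\rho\downarrow1/\Lambda$. The bound tends to $1/g(K/\Lambda)$. As before, fixing parameters within $\varepsilon$ of the limit fixes $B$. ∎

### A.5 Proof of Theorem 5

All bounds below are uniform over $\mathcal P^\circ(\Lambda,B)$. Let $D=\|\tilde\theta-\theta\|\le3$. By (7) and Lemma A.1, the event $E=\{D\le cn^{-1/6}\}$ has probability $1-O(n^{-4/3})$ for a suitable $c$.

Consider an example after the pilot. Since $w_\theta\le1$,
$$
e^{-DR}w_\theta(j)\le\alpha(j)\le e^{DR}w_\theta(j)\quad\text{for all }j. \tag{A.11}
$$
Given $\tilde\theta$ and $x$, each draw is accepted with probability $\tilde Z=\sum_jq(j)\alpha(j)\ge e^{-DR}/\Lambda$. The accepted labels are i.i.d. from $\tilde q=q\alpha/\tilde Z$, independently of $y$.

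*The budget.* The expected number of queries for this example is $u_n\mathbb E(1/\tilde Z)\le u_n\Lambda\,\mathbb Ee^{DR}$. We have $e^{DR}\le1+DRe^{3R}$. The variables $D$ and $R$ are independent, and $\mathbb ED=O(n^{-1/6})$. The expected total number of queries is therefore at most
$$
m+nK(1-1/\log n)\{1+O(n^{-1/6})\},
$$
which is at most $nK$ for large $n$.

*The risk.* Given $\tilde\theta$, objective (8) is sampled softmax with proposal $\tilde q$, because $p_\theta/\tilde q\propto w_\theta/\alpha$. It is thus a likelihood of the form in Lemma A.1. By (A.11), $p_\theta\le e^{2DR}\tilde q$. Keeping only the term $N=k$ in (6) gives
$$
\eta(k,e^{2DR})\ge g(k)e^{-2kDR}\ge g(k)-2kDR.
$$
Also $\mathbb Eg(k_i)=g(u_n)$ and $\operatorname{Cov}_{p_\theta}(\phi)\preceq R^2I_d$. By Lemma A.2, the information per example, given $\tilde\theta$, satisfies
$$
H\succeq g(u_n)\,\mathcal I-2u_nD\,\mathbb E(R^3)\,I_d.
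$$
On $E$, condition (2) turns this into $H\succeq\{g(K/\Lambda)-o(1)\}\mathcal I$. Apply Lemma A.1 conditionally to the remaining $n-m=n\{1-o(1)\}$ examples. The contribution of $E$ to $r_n$ is at most $1/g(K/\Lambda)+o(1)$. Off $E$, the estimation error is at most 3, so the contribution is $O(n\cdot n^{-4/3})=o(1)$. ∎

### A.6 Proof of Proposition 1

Put $u=K/\Lambda$. By (6) and Jensen's inequality, $\eta(K,\Lambda)=\mathbb Eg(N)\le g(u)$. For $K\ge2$, the variable $N$ takes each of the values 0, 1 and 2 with positive probability. Since $g$ is not affine on these points, the inequality is then strict.

Next,
$$
\eta(K,\Lambda)=1-\int_0^1(1-t/\Lambda)^Kdt\ge\int_0^1(1-e^{-ut})\,dt=:\psi(u).
$$
The function $\psi$ is concave, so $(e/2)\psi-g$ is concave between consecutive integers. It suffices to check that it is nonnegative at the integers. It vanishes at 0, and it vanishes at 1 because $\psi(1)=1/e$. For an integer $k\ge2$, we have $\psi(k)\ge1-1/k$, and hence
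$$
\frac{g(k)}{\psi(k)}\le\frac{k^2}{k^2-1}\le\frac43<\frac e2.
$$
Finally, as $K=\Lambda\to\infty$, we have $\eta(K,\Lambda)\to1/e$, while $g(1)=1/2$. ∎
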